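# The Accuracy of Optimal Robust Policies for the Feature-Based Newsvendor

Claude

*Autonomous unpublished manuscript*

Zhang, Yang and Gao solve the Wasserstein robust feature-based newsvendor by computing orders at the observed features and extending them through a matrix saddle point, the Shapley policy. Other extensions have the same worst-case cost, and we ask how closely the best of them can follow a smooth ordering rule. We show that an extension is optimal for all convex costs exactly when it obeys a comparison principle with cones. We then find sharp error rates for $n$ random features in dimension $d\ge2$. The Shapley policy has error of order $(\log n/n)^{1/d}$. The best extension that is optimal for all convex costs has error of order $(\log n/n)^{4/(3d-1)}$, attained by the infinity-harmonic extension and by a policy computed with linear programming. For the symmetric newsvendor cost alone, the best rate over all radii and all optimal policies is $n^{-8/(5d-1)}$. All three rates are polynomially slower than that of linear interpolation.

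*Key words:* Contextual decision-making, Adjustable robust optimization, Lipschitz extension, Infinity Laplacian

## 1. Introduction

A feature-based ordering policy is used mostly at feature values that never occurred in the data. Zhang et al. (2024) treat these values by optimizing over all measurable policies against a Wasserstein ball. They prove that it suffices to solve an in-sample problem and then apply one extension formula. The formula involves neither the cost nor the radius, and it is optimal for every cost that is convex in the order.

The worst-case criterion does not single out this extension. Optimal policies can differ at unseen features, and hence in their actual costs. The simplest test is a demand that depends smoothly on the features, where ordinary linear interpolation has an error quadratic in the spacing of the data. This raises the following question: *How accurate can a policy be if it must be exactly robust optimal?*

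We answer it in three parts.

(I) We describe all extensions that are optimal for every convex cost. They are the functions lying between two explicit envelopes (Theorem 1). The infinity-harmonic extension, which is the value of the tug-of-war game, is one of them.

(II) We determine the best accuracy in this class (Theorem 2). Its exponent is $4/(3d-1)$, against $1/d$ for the Shapley policy. The error of that policy can therefore be reduced by a power of $n$ at no worst-case cost.

(III) We show that a barrier remains if optimality is required for just one newsvendor cost and the radius is chosen freely. The sharp exponent is then $8/(5d-1)$, still below the unconstrained exponent $2/d$.

For $d=2$, the four exponents are $1/2$, $4/5$, $8/9$ and $1$.

### 1.1. Related Literature

**On robust policy optimization.** The closest work is Zhang et al. (2024). The sufficiency half of Theorem 1 adapts the mass-splitting argument in their Section 3.2.1. Their statistical result bounds the generalization gap by a term of order $n^{-1/d}/\rho$ and does not distinguish among extensions with the same Lipschitz norm. Yang et al. (2022) construct optimal policies for a given convex cost under causal transport. Liu et al. (2025) bound the excess worst-case risk in robust nonparametric regression. Iancu and Trichakis (2014) stress that robust optimal solutions can perform differently away from the worst case.

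**On Lipschitz extension.** The extreme extensions preserving a Lipschitz norm are due to McShane (1934) and Whitney (1934). The slope-minimizing formula behind the Shapley policy also appears in Oberman (2008) and Ashlagi et al. (2021). Infinity-harmonic extensions originate with Aronsson (1967). Their description by cones is due to Crandall et al. (2001) and, in length spaces, Champion and De Pascale (2007). We use the existence theorem of Peres et al. (2009).

**On convergence rates.** Bungert et al. (2023) bound the distance between an infinity-harmonic function and its graph approximations. Our targets are arbitrary smooth functions. Huang et al. (2023) study Lipschitz interpolation of Lipschitz targets, and Krieg et al. (2022) give optimal rates for unconstrained recovery from random points. We borrow the idea of balancing length against angular resolution from wide-stencil schemes (Oberman 2005). To our knowledge, both the upper and the lower bounds with exponents $4/(3d-1)$ and $8/(5d-1)$ are new, also as statements about Lipschitz extension.

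Section 2 states the results, and Section 3 derives them from five lemmas. Section 4 treats out-of-sample cost, noisy orders and nonrandom features. Section 5 concludes. The appendices contain the remaining proofs.

## 2. Model Setup and Main Results

### 2.1. Robust Policy Optimization

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^d$, $d\ge2$. Write $B(a,r)$ for a closed ball and $B_r=B(0,r)$. The feature space is $\mathcal X=B_1$, and $\widehat{\mathcal X}=\{x_1,\dots,x_K\}$, $K\ge2$, is the set of distinct observed features. A policy is a Borel function $f:\mathcal X\to\mathbb R_+$. An in-sample policy $\widehat f$ assigns orders $y_k\ge0$ to the $x_k$. Put
$$d_k(x)=\|x-x_k\|,\qquad d_{jk}=d_k(x_j),\qquad \delta=\min_{j\ne k}d_{jk},\qquad L=\max_{j\neq k}\frac{|y_j-y_k|}{d_{jk}}.$$

An *instance* consists of a continuous cost $\Psi(y,z)\ge0$ that is convex in the order $y$, an empirical distribution $\widehat{\mathbb P}$ of features and nonnegative demands with feature support $\widehat{\mathcal X}$, a radius $\rho>0$, and a scaling $\beta\ge0$. The 1-Wasserstein distance $\mathcal W$ has transport cost $\|x-x'\|+|z-z'|/\beta$, where $\beta=0$ forbids moving demand. The robust problem is
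$$\min_f V(f),\qquad V(f)=\sup\big\{\mathbb E_{\mathbb P}[\Psi(f(X),Z)]:\mathcal W(\mathbb P,\widehat{\mathbb P})\le\rho\big\}.\tag{P}$$
The in-sample objective $\widehat V(\widehat f)$ is the same supremum over distributions whose features lie in $\widehat{\mathcal X}$.

For the newsvendor cost $\Psi(y,z)=h(y-z)_++b(z-y)_+$ with $b\ge h>0$, we use two facts from Zhang et al. (2024, Lemma EC.1, Theorem 1, Proposition 1 and its proof, and Section 4.2):
$$V(f)=\min_{\lambda\ge b\beta}\Big\{\lambda\rho+\mathbb E_{\widehat{\mathbb P}}\sup_{x\in\mathcal X}\big[\Psi(f(x),Z)-\lambda\|x-X\|\big]\Big\},\tag{D}$$
$$\min_fV(f)=\min_{\widehat f}\Big\{b\rho\,(\beta\vee\|\widehat f\|_{\rm Lip})+\mathbb E_{\widehat{\mathbb P}}\Psi(\widehat f(X),Z)\Big\}.\tag{R}$$

### 2.2. Extensions of an In-sample Policy

We call an extension $f$ of $\widehat f$ **universal** if it solves (P) in every instance in which $\widehat f$ minimizes $\widehat V$. This is the property that makes the two-step method valid for all convex costs.

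Let $\overline y_k(t)$ and $\underline y_k(t)$ be the maximum and minimum of $\sum_jp_jy_j$ over probability vectors $p$ with $\sum_jp_jd_{jk}\le t$. Define
$$f^-(x)=\max_k\underline y_k(d_k(x)),\qquad f^+(x)=\min_k\overline y_k(d_k(x)),$$
$$m^-(x)=\max_k\{y_k-Ld_k(x)\},\qquad m^+(x)=\min_k\{y_k+Ld_k(x)\}.$$
We compare the following extensions.

* The *Shapley policy* is $L$-Lipschitz (Zhang et al. 2024, Lemma 1). Off $\widehat{\mathcal X}$ it equals
$$f^{S}(x)=\max_j\min_k\frac{d_k(x)y_j+d_j(x)y_k}{d_j(x)+d_k(x)}.$$
* The *infinity-harmonic policy* $f^\infty$ is the Lipschitz extension whose Lipschitz norm on each relatively open $W\subset\mathcal X\setminus\widehat{\mathcal X}$ equals its Lipschitz norm on the relative boundary $\partial W$. It exists and is unique (Peres et al. 2009, Theorem 1.4).
* The *linear interpolant* is $\ell(x)=\sum_jp_jy_j$, where the probability vector $p$ minimizes $\sum_jp_jd_j(x)^2$ subject to $\sum_jp_jx_j=x$. This is Delaunay interpolation (Rajan 1994). Ties are broken lexicographically, and $\ell=f^S$ outside the convex hull of $\widehat{\mathcal X}$.
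* The *clipped policies* are $f^{U}=\operatorname{median}(f^-,\ell,f^+)$ and $f^{N}=\operatorname{median}(m^-,\ell,m^+)$.

### 2.3. Main Results

**Theorem 1.** *For an extension $f$ of $\widehat f$, the following are equivalent.*

(i) *[Optimality] $f$ is universal.*

(ii) *[Cones] For all $k$, all $s\ge0$ and both signs,*
$$\sup_{x\in\mathcal X}\{\pm f(x)-sd_k(x)\}\le\max_j\{\pm y_j-sd_{jk}\}.$$

(iii) *[Envelopes] $f^-\le f\le f^+$.*

*The policies $f^S$, $f^\infty$ and $f^U$ are universal.*

Let $\mathcal Q$ be the class of targets $q:\mathcal X\to\mathbb R_+$ such that both $q$ and $\nabla q$ are 1-Lipschitz. One may think of $q$ as the true conditional critical fractile. To exclude extrapolation near the boundary, we measure accuracy by
$$\operatorname{err}(f,q)=\sup\{|f(x)-q(x)|:x\in B_{1/2}\cup\widehat{\mathcal X}\}.$$
Now let $x_1,\dots,x_n$ be independent with a law $\mu$ whose density on $\mathcal X$ lies between two positive constants. Throughout, $n$ is sufficiently large. The constants $c,C>0$ depend only on $d$ and the density bounds.

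**Theorem 2.** *Let $y_k=q(x_k)$.*

(I) *[Shapley policy]*
$$c\Big(\frac{\log n}n\Big)^{1/d}\le\sup_{q\in\mathcal Q}\mathbb E\operatorname{err}(f^S,q)\le C\Big(\frac{\log n}n\Big)^{1/d}.$$

(II) *[All convex costs] For $f=f^\infty$ and for $f=f^U$,*
$$\sup_{q\in\mathcal Q}\mathbb E\operatorname{err}(f,q)\le C\Big(\frac{\log n}n\Big)^{4/(3d-1)}.$$
*There is a fixed quadratic $q\in\mathcal Q$ for which, with probability tending to one, every universal extension has error at least $c(\log n/n)^{4/(3d-1)}$.*

(III) *[Newsvendor cost] Fix $b=h$ and $\beta<1$, and let the observations be $(x_k,q(x_k))$. Then $f^N$ solves* (P) *whenever $\rho\le\delta/n$, and*
$$\sup_{q\in\mathcal Q}\mathbb E\operatorname{err}(f^N,q)\le Cn^{-8/(5d-1)}.$$
*There is a fixed $q\in\mathcal Q$ for which, with probability at least $1/2$, every solution of* (P) *for every $\rho>0$ has error at least $cn^{-8/(5d-1)}$.*

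**Remark 1.** The linear interpolant has error $O((\log n/n)^{2/d})$, and
$$\frac1d<\frac4{3d-1}<\frac8{5d-1}<\frac2d.$$
The lower bounds in (II) and (III) hold even for a decision maker who knows $q$, so they come from the optimality requirement alone. The condition $\beta<1$ says that the target may be steeper than $\beta$. Rescaling demand gives the same result for $\beta=1$ and the class $2\mathcal Q$.

**Remark 2.** The clipped policies need no tuning. The function $\overline y_k$ is the least nondecreasing concave majorant of the points $(d_{jk},y_j)$, and $\underline y_k$ is obtained symmetrically. Given the distances, all of them can be tabulated in $O(K^2\log K)$ time. Evaluating $f^U(x)$ then takes $2K$ table searches and a linear program with $d+1$ equality constraints.

## 3. Proof of Main Results

Theorem 1 is proved in Appendix A. Here we prove Theorem 2.

For a class of sets with VC dimension $v$, and $n\ge v\vee(8/\epsilon)$, the probability that some member of measure at least $\epsilon$ contains no sample is at most $2(6n/v)^v2^{-\epsilon n/2}$ (Blumer et al. 1989). Rectangular boxes of arbitrary orientation have finite VC dimension. Hence, on an event $\mathcal N$ of probability at least $1-n^{-2}$, every such box in $\mathcal X$ of volume at least $C\log n/n$ contains a feature. Put $\varepsilon_n=(\log n/n)^{1/d}$. On $\mathcal N$,
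$$\text{every half-ball of radius }C\varepsilon_n\text{ centered in }B_{3/4}\text{ contains a feature.}\tag{1}$$
The five extensions in Section 2.2 take values in $[\min_ky_k,\max_ky_k]$. Their errors are thus at most 2, and the complement of $\mathcal N$ is negligible in all upper bounds.

By (1) and separation, each $x\in B_{1/2}$ lies in the convex hull of the features within distance $C\varepsilon_n$ of it. Taylor's formula then gives, on $\mathcal N$,
$$\operatorname{err}(\ell,q)\le\eta+C\varepsilon_n^2,\qquad\text{where }\eta=\max_k|y_k-q(x_k)|.\tag{2}$$
In Theorem 2 we have $\eta=0$. We retain $\eta$ for use in Section 4.2.

### 3.1. Upper Bounds for Universal Extensions

The key lemma says that $f^\infty$ is accurate once every point sees a feature nearby in approximately every direction.

**Lemma 1 (Directional coverage).** *Let $q\in\mathcal Q$ and $0<r\le1/100$. Suppose that for every $x\in B_{3/4}$ and every unit vector $e$, some feature satisfies*
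$$d_k(x)\le r,\qquad d_k(x)-e^\top(x_k-x)\le r^2.\tag{3}$$
*Then $\operatorname{err}(f^\infty,q)\le\eta+Cr^2$.*

Since $\sqrt{t^2+\|w\|^2}\le t+\|w\|^2/(2t)$, condition (3) holds for any feature in the tube
$$\{x+te+w:\ r/4\le t\le r/2,\ w\perp e,\ \|w\|\le r^{3/2}/2\}.$$
This tube contains a box of volume $cr^{(3d-1)/2}$. On $\mathcal N$, the lemma therefore applies with $r=C(\log n/n)^{2/(3d-1)}$, which gives the upper bound in (II) for $f^\infty$.

Because $f^-\le f^\infty\le f^+$, the value $f^U(x)$ lies between $\ell(x)$ and $f^\infty(x)$. The bound for $f^U$ follows from (2).

Finally, $L\le1$ gives $|f^S(x)-q(x)|\le2\min_kd_k(x)$. Together with (1), this proves the upper bound in (I).

### 3.2. Lower Bounds for Universal Extensions

For a unit vector $e$, let $q_e(x)=(1+e^\top x)^2/4$, which belongs to $\mathcal Q$. For $x\in B_{1/2}$ and $0<r\le1/100$, define two disjoint subsets of $B(x,3r)$:
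$$T_x=\{x+te+w:-2r\le t<2r,\ w\perp e,\ \|w\|\le8r^{3/2}\},$$
$$T'_x=\{x+te+w:2r\le t\le9r/4,\ w\perp e,\ \|w\|\le r^{3/2}\}.$$

**Lemma 2 (Forced over-ordering).** *Let $q=q_e$ and $x\in B_{1/2}$.*

(i) *On $\mathcal N$, we have $f^S(x)\ge q(x)+\frac1{40}\min_kd_k(x)-\eta$.*

(ii) *If $T_x$ contains no feature and $T'_x$ contains one, then $f^-(x)\ge q(x)+r^2/3-\eta$.*

Both tubes have probability of order $r^{(3d-1)/2}$. Choose $r=c(\log n/n)^{2/(3d-1)}$ with $c$ so small that $\mu(T_x)\le\log n/(4n)$. There are at least $cr^{-d}\ge\sqrt n$ points $x\in B_{1/2}$ with disjoint balls $B(x,3r)$. By Lemma EC.1 in Appendix B, with probability tending to one, the hypothesis of (ii) holds at one of these points. Theorem 1 now gives the lower bound in (II).

For (I), apply Lemma EC.1 to disjoint balls of radius $2c\varepsilon_n$ centered in $B_{1/2}$, each split into its inner ball of radius $c\varepsilon_n$ and the remaining annulus. With probability tending to one, some inner ball is empty. Part (i) at its center gives the lower bound.

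### 3.3. The Newsvendor Cost

Normalize $b=h=1$. Changing the orders $y_k=q(x_k)$ by a total absolute amount $\tau$ raises the empirical cost by $\tau/n$ and lowers the Lipschitz norm by at most $\tau/\delta$. These orders therefore solve (R) when $\rho\le\delta/n$, with value $(\beta\vee L)\rho$. Since $|f^N(x)-y_k|\le Ld_k(x)$, taking $\lambda=\beta\vee L$ in (D) shows that $f^N$ solves (P).

**Lemma 3 (Observed steepness).** *Let $q\in\mathcal Q$, $y_k=q(x_k)$, and*
$$\Delta=\max_{x\in B_{1/2}}\max_k\big(|q(x)-y_k|-Ld_k(x)\big)_+.$$
*Then $\mathbb E\Delta\le Cn^{-8/(5d-1)}$.*

On $B_{1/2}$ we have $m^-\le q+\Delta$ and $m^+\ge q-\Delta$. Hence $|f^N-q|\le\Delta\vee|\ell-q|$ there, and (2) gives the upper bound in (III).

The lower bound needs a constraint that holds at every radius.

**Lemma 4 (Slope constraint).** *Let $b=h=1$, with one observation $(x_k,y_k)$ per feature. Suppose $f$ solves* (P) *for some $\rho>0$, and put $\gamma=\max_k|f(x_k)-y_k|$. Then*
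$$|f(x)-y_k|\le\gamma+(\beta\vee L)d_k(x)\qquad\text{for all }x\text{ and }k.$$

For $a\in B_{1/4}$ and a unit vector $e$, let
$$q_{a,e}(x)=2+e^\top(x-a)\big(1-\|x-a\|/4\big).$$

**Lemma 5 (Unobserved steepness).** *The function $q=q_{a,e}$ belongs to $\mathcal Q$. Let $y_k=q(x_k)$ and $0<r\le1/100$. Suppose that*

(i) *$B(a,r/100)$ contains a feature;*

(ii) *no two features in $B(a,r)$ satisfy $|e^\top(x_j-x_k)|>(1-r)d_{jk}$.*

*Then $L\le1-r/16$, and for some $k$ and $x\in B_{1/2}$,*
$$y_k-q(x)\ge(1-r/16)d_k(x)+r^2/2000.$$

Under these hypotheses, and with $r/16\le1-\beta$, Lemmas 4 and 5 give
$$\operatorname{err}(f,q)\ge r^2/4000\quad\text{for every solution }f\text{ of (P), at every radius.}\tag{4}$$
Fix $a=0$ and $e$, and take $r=c_1n^{-4/(5d-1)}$. Condition (i) holds with probability tending to one, because $nr^d\to\infty$. A given pair violates (ii) with probability at most $Cr^{2d+(d-1)/2}$. So (ii) fails with probability at most $Cn^2r^{(5d-1)/2}$, which is below $1/4$ for small $c_1$. This completes the proof of Theorem 2. □

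### 3.4. Intuition Behind the Exponents

This subsection is informal. Along a segment of length $r$, curvature changes the target by about $r^2$. A sideways displacement $w$ adds only about $w^2/r$ to the transport distance. For the adversary, a feature can therefore stand in for an unseen point if it lies in a tube of length $r$ and width $r^{3/2}$.

Optimality for all convex costs imposes a constraint from each observation separately. Each tube must then be occupied, which requires $nr^{(3d-1)/2}\approx1$. The newsvendor cost imposes only one common slope. A single well-aligned pair near the steepest point suffices, which requires $nr^d\cdot nr^{(3d-1)/2}\approx1$. In both cases the error is $r^2$.

## 4. Discussions

The proofs for this section are in Appendix D.

### 4.1. Out-of-sample Cost

The first two exponents also govern the expected cost at each fixed feature value.

**Proposition 1.** *Let demand equal $q_e(X)$, let $y_k=q_e(x_k)$, and let $\Psi$ be a newsvendor cost with $b\ge h>0$. For $x\in B_{1/2}$, put $J(f)=\mathbb E\,\Psi(f(x),q_e(x))$. Then*
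$$J(f^S)\ge ch\,n^{-1/d},\qquad J(f^U)\le Cb\,(\log n/n)^{4/(3d-1)}.$$
*Every measurable choice of universal extension has $J(f)\ge ch\,n^{-4/(3d-1)}$.*

### 4.2. Noisy In-sample Orders

With random demand, the first step returns orders with some error $\eta=\max_k|y_k-q(x_k)|$. The extension error adds to it, however the orders are chosen.

**Proposition 2.** *With probability tending to one, simultaneously for all in-sample orders and all $q\in\mathcal Q$,*
$$\operatorname{err}(f^S,q)\le\eta+C(\log n/n)^{1/d},\qquad\operatorname{err}(f^U,q)\le\eta+C(\log n/n)^{4/(3d-1)}.$$
*For $q=q_e$ with $e$ fixed, both inequalities can be reversed up to a constant factor, and the second reversal holds for every universal extension.*

For example, suppose $\eta$ has order $(\log n/n)^{2/(d+4)}$, the classical uniform rate for regression with two derivatives (Stone 1982). The Shapley extension preserves this rate over $\mathcal Q$ exactly when $d\le4$. The best universal extension preserves it exactly when $d\le9$. This comparison concerns the extension step only: we do not claim that (R) produces orders this accurate.

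### 4.3. Arbitrary Features

Choosing the features deliberately cannot improve either exponent.

**Proposition 3.** *Let $\widehat{\mathcal X}$ be any $n$ points of $\mathcal X$, and consider a rule that maps the values $(q(x_k))_k$ to a policy $f$.*

(I) *If the rule always returns a universal extension of these values, then $\sup_{q\in\mathcal Q}\operatorname{err}(f,q)\ge cn^{-4/(3d-1)}$.*

(II) *If it always returns a solution of* (P) *in the setting of Theorem 2(III), at a radius of its choice, then $\sup_{q\in\mathcal Q}\operatorname{err}(f,q)\ge cn^{-8/(5d-1)}$.*

## 5. Concluding Remarks

Exact robust optimality leaves enough freedom to improve the Shapley policy by a power of the sample size, but not enough to match linear interpolation. Our rates concern fixed dimension, the Euclidean norm and interior error. The lower bound over all radii is proved for $b=h$. Its extension to $b>h$, and the dependence of the exponents on the norm, remain open.

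## Appendix A: Proofs of Theorem 1 and Lemma 1

We use the following comparison principle (Champion and De Pascale 2007; see Peres et al. 2009, Lemma 1.6).

**(CP)** *Let $u=\pm f^\infty$, let $W\subset\mathcal X\setminus\widehat{\mathcal X}$ be relatively open, and let $s\ge0$ and $\alpha\in\mathbb R$. If $u\le\alpha+sd_k$ on $\partial W$, then the same holds on $W$.*

*Proof of Theorem 1.* Linear programming duality gives
$$\overline y_k(t)=\min_{s\ge0}\Big\{st+\max_j(y_j-sd_{jk})\Big\},\qquad\underline y_k(t)=\max_{s\ge0}\Big\{-st+\min_j(y_j+sd_{jk})\Big\}.\tag{EC.1}$$
Thus (ii) and (iii) are equivalent. By (CP) with $W=\mathcal X\setminus\widehat{\mathcal X}$, the policy $f^\infty$ satisfies (ii). In particular $f^-\le f^+$, with both equal to $y_k$ at $x_k$, so $f^U$ is an extension satisfying (iii).

Lemma 1(ii) of Zhang et al. (2024) states that $\sup_x\{\Phi(f^S(x))-d_k(x)\}\le\max_j\{\Phi(y_j)-d_{jk}\}$ for every convex $\Phi$. Taking $\Phi(y)=\pm y/s$, and letting $s\downarrow0$ for the case $s=0$, shows that $f^S$ satisfies (ii).

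*(iii) implies (i).* For each $x$ and $k$, the value $f(x)$ lies between $\underline y_k(d_k(x))$ and $\overline y_k(d_k(x))$. Mixing the two optimizers gives a probability vector $p$ with
$$\sum_jp_jy_j=f(x),\qquad\sum_jp_jd_{jk}\le d_k(x).$$
The optimizers can be chosen piecewise linear in $t$, so $p$ can be chosen measurable in $x$.

In any transport plan, replace a move from $(x_k,\widehat z)$ to $(x,z)$ by a move to $(x_j,z)$ with probability $p_j$. The transport cost does not increase. By Jensen's inequality, the expected cost $\Psi$ does not decrease. Hence $V(f)\le\widehat V(\widehat f)$.

If $\widehat f$ minimizes $\widehat V$, every policy $g$ has $V(g)\ge\widehat V(g|_{\widehat{\mathcal X}})\ge\widehat V(\widehat f)$. So $f$ solves (P), and $\min V=\widehat V(\widehat f)$.

*(i) implies (iii).* Fix $k$ and $x\ne x_k$, and put $t=d_k(x)$. Choose $\sigma\in(0,1]$, a number $\bar z>\max_jy_j$, and an integer $M$ with
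$$\sigma(M-t/\delta)\ge1+t/\delta.\tag{EC.2}$$
We build an instance with $M$ *anchor* observations $(x_j,y_j)$ for each $j$ and one *probe* observation $(x_k,\bar z)$. Let $n'=KM+1$, $\rho=t/n'$ and $\beta=0$. Set $\Psi(y,z)=\sigma|y-z|$ for $z\le\max_jy_j$ and $\Psi(y,z)=y$ for $z\ge\bar z$, interpolating linearly in $z$ between them. Multiply all masses by $n'$, so that each observation has mass one and the transport budget is $t$.

We first check that $\widehat f$ minimizes $\widehat V$. The in-sample adversary solves a finite linear program, so $\widehat f$ has a worst-case distribution $\mathbb P^*$. It moves total mass at most $t/\delta$. Each $x_j$ therefore keeps mass at least $M-t/\delta$ of its own anchors. It carries other mass at most $1+t/\delta$, whose costs are 1-Lipschitz in $y$. By (EC.2), the order $y_j$ minimizes the conditional cost at $x_j$ under $\mathbb P^*$. Thus, for every in-sample policy $\widehat g$,
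$$\widehat V(\widehat g)\ge\mathbb E_{\mathbb P^*}\Psi(\widehat g(X),Z)\ge\mathbb E_{\mathbb P^*}\Psi(\widehat f(X),Z)=\widehat V(\widehat f).$$

By (i), $V(f)=\min V$, and this equals $\widehat V(\widehat f)$ by the preceding implication applied to $f^\infty$. In any feasible in-sample plan, the probe contributes at most $\overline y_k(t)$ and the anchors at most $\sigma Lt$. In the full problem, the adversary can move the probe to $x$. Therefore
$$f(x)\le n'V(f)=n'\widehat V(\widehat f)\le\overline y_k(t)+\sigma Lt.$$
Letting $\sigma\downarrow0$ gives $f(x)\le\overline y_k(t)$. The same argument with probe cost $(\bar z-y)_+$ gives $f(x)\ge\underline y_k(t)$. At $x=x_k$, both bounds equal $y_k$. □

*Proof of Lemma 1.* Let $E(R)=\max_{B_R}(f^\infty-q-\eta)_+$. Since $f^\infty\le\max_ky_k$, we have $E(1)\le2$.

Fix $R\le3/4$ and $x\in B_R$, and put $g=\nabla q(x)$. Apply (3) with $e=-g/\|g\|$, or with any $e$ if $g=0$. Since $\|g\|\le1$, this gives a feature with
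$$d_k(x)\le r,\qquad\|g\|d_k(x)+g^\top(x_k-x)\le r^2.$$
On $B(x_k,2r)\subset B(x,3r)$ we have $\|\nabla q\|\le\|g\|+3r$. Consequently the cone
$$\varphi=q(x_k)+\eta+\Big(\|g\|+3r+\frac{E(R+3r)}{2r}\Big)d_k$$
is at least $q+\eta$ on this ball and at least $q+\eta+E(R+3r)$ on its sphere. So $\varphi\ge f^\infty$ at the features in the ball and on the sphere. Applying (CP) to the open ball with the features removed gives $f^\infty(x)\le\varphi(x)$.

Since $q(x_k)\le q(x)+g^\top(x_k-x)+r^2/2$, it follows that
$$f^\infty(x)-q(x)-\eta\le\tfrac12r^2+r^2+3r^2+\tfrac12E(R+3r).$$
Thus $E(R)\le5r^2+\frac12E(R+3r)$. Iterating $M=\lfloor1/(12r)\rfloor$ times from $R=1/2$ yields
$$E(1/2)\le10r^2+2^{1-M}\le Cr^2.$$
The same argument applies to $-f^\infty$ and $-q$. At the features, the error is at most $\eta$. □

## Appendix B: Proofs for Section 3.2

*Proof of Lemma 2.* (i) Changing each $y_k$ by at most $\eta$ changes $f^S$ by at most $\eta$. We may therefore assume $\eta=0$, and also $x\notin\widehat{\mathcal X}$. Put $g=\|\nabla q(x)\|$ and write $d_k=d_k(x)$.

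The slope of $q$ from $x$ to $x+e/4$ is $g+1/16$. By (1), for large $n$ some feature $x_j$ near $x+e/4$ satisfies $y_j-q(x)\ge(g+1/20)d_j$. By convexity, $y_k-q(x)\ge-gd_k$ for every $k$. Hence, for every $k$,
$$\frac{d_ky_j+d_jy_k}{d_j+d_k}-q(x)\ge\frac{d_jd_k}{20(d_j+d_k)}\ge\frac{\min_id_i}{40}.$$

(ii) Take $x_k\in T'_x$ and let $s=\|\nabla q(x_k)\|-r$, which lies in $[1/4,1]$. Define $\phi=q-q(x_k)+sd_k$. At a point $x'=x_k-te+w$ with $w\perp e$,
$$\phi(x')=\frac{t^2}4-rt+s\Big(\sqrt{t^2+\|w\|^2}-t\Big).$$
The last term is nonnegative, and $t^2/4-rt\ge-r^2$. If $\phi(x')<-r^2/4$, then $r/4<t<4r$ and $\sqrt{t^2+\|w\|^2}<t+4r^2$. These imply $\|w\|<7r^{3/2}$, and hence $x'\in T_x$. So every feature has $\phi(x_j)\ge-r^2/4$.

At $x'=x$ we have $2r\le t\le9r/4$ and $\|w\|\le r^{3/2}$, so
$$\phi(x)\le-r^2+\frac{r^2}{64}+\frac{r^2}4=-\frac{47}{64}r^2.$$
By (EC.1),
$$f^-(x)\ge\min_j(y_j+sd_{jk})-sd_k(x)\ge q(x)+\min_j\phi(x_j)-\phi(x)-\eta\ge q(x)+\frac{r^2}3-\eta.\qquad\square$$

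**Lemma EC.1.** *For each $n$, let $T_1,T_1',\dots,T_M,T_M'$ be disjoint sets, with $M\ge\sqrt n$. Suppose $\mu(T_i)\le\log n/(4n)$ for all $i$ and $n\min_i\mu(T_i')\to\infty$. Then, with probability tending to one, there is an $i$ such that $T_i$ contains no feature and $T_i'$ contains one.*

*Proof.* Let $S$ count the empty sets $T_i$, and let $S'$ count the empty sets $T_i\cup T_i'$. For large $n$, we have $\mathbb ES\ge Mn^{-1/3}\to\infty$. The inequality $1-u-v\le(1-u)(1-v)$ shows that the indicators in $S$ are negatively correlated, so $\operatorname{Var}S\le\mathbb ES$. It also shows that
$$\mathbb ES'\le\max_i(1-\mu(T_i'))^n\,\mathbb ES=o(\mathbb ES).$$
By Chebyshev's and Markov's inequalities, $S>\frac12\mathbb ES>S'$ with probability tending to one. □

## Appendix C: Proofs for Section 3.3

*Proof of Lemma 3.* We split the pairs $(x,k)$ in the definition of $\Delta$ according to their distance.

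*Distant pairs.* Suppose $d_k(x)\ge1/4$, and let $\phi=\pm(q-y_k)-Ld_k$, which is nonpositive at every feature. We have $L\le1$ and
$$\|v+\xi\|\le\|v\|+\frac{v^\top\xi}{\|v\|}+\frac{\|\xi\|^2}{2\|v\|}.$$
Thus $\phi(x+\xi)\ge\phi(x)+\nabla\phi(x)^\top\xi-\frac52\|\xi\|^2$. On $\mathcal N$, statement (1) supplies a feature $x+\xi$ with $\nabla\phi(x)^\top\xi\ge0$ and $\|\xi\|\le C\varepsilon_n$. Hence $\phi(x)\le C\varepsilon_n^2=o(n^{-8/(5d-1)})$. Off $\mathcal N$ we use $\Delta\le2$.

*Nearby pairs.* The remaining pairs contribute at most
$$\Delta'=\max_{x,x'\in B_{3/4}}\{q(x)-q(x')-L\|x-x'\|\}.$$
We claim that, for $0<r\le1/8$,
$$\Pr(\Delta'>r^2)\le C\big(n^{-2}r^{-(5d-1)/2}+n^{-1}r^{-d}\big).\tag{EC.3}$$
Let $s\in[0,1]$ be the least nonnegative number for which
$$F(x,x')=q(x)-q(x')-s\|x-x'\|$$
is at most $r^2$ on $B_{3/4}\times B_{3/4}$. This number is deterministic, and $L\ge s$ implies $\Delta'\le r^2$. We may assume $s>0$, so that $F(a,a')=r^2$ for some $a,a'\in B_{3/4}$.

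Suppose $\|a-a'\|<r/2$. Then the derivative of $q$ along the segment from $a'$ to $a$ is at least $s+2r$ somewhere. It is therefore at least $s+r$ on the whole segment of length $r$ that starts at $a'$ and passes through $a$. Replace $a$ by the end of that segment. In all cases we obtain $a,a'\in B_{7/8}$ with
$$\|a-a'\|\ge r/2,\qquad F(a,a')\ge r^2.$$

Let $\perp$ denote the component orthogonal to $a-a'$, and put
$$\Xi=\{(\xi,\xi'):\ \|\xi\|,\|\xi'\|\le r/8,\ \|(\xi-\xi')_\perp\|\le r^{3/2}/2\}.$$
Expand $F(a+\xi,a'+\xi')$ to first order on $\Xi$. The remainders from $q$ total at most $r^2/64$. The component of $a-a'+\xi-\xi'$ along $a-a'$ is at least $r/4$, so the remainder from the norm is at most $(r^3/4)/(r/2)=r^2/2$. Hence $F(a+\xi,a'+\xi')>0$ whenever the linear term is nonnegative.

Since $\Xi=-\Xi$, the linear term is nonnegative on at least half of $\Xi$. Let $G\subset\mathcal X^2$ be that part, translated by $(a,a')$. If a pair of features lies in $G$, then $L>s$.

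The set $G$ has probability $\pi\ge cr^{(5d-1)/2}$ under $\mu\otimes\mu$. Each of its sections, in either variable, has probability at most $\kappa=Cr^{(3d-1)/2}$. With $M=\lfloor n/2\rfloor$, let $S$ count the pairs $i\le M<j\le2M$ with $(x_i,x_j)\in G$. Pairs without a common index are independent, so
$$\mathbb ES=M^2\pi,\qquad\operatorname{Var}S\le M^2\pi+2M^3\pi\kappa.$$
Chebyshev's inequality gives $\Pr(S=0)\le1/(M^2\pi)+2\kappa/(M\pi)$, which proves (EC.3).

Finally, let $r_n=n^{-4/(5d-1)}$. Since $\Delta'\le2$ and $d\ge2$,
$$\mathbb E\Delta'\le r_n^2+\int_{r_n}^{1/8}2r\Pr(\Delta'>r^2)\,dr+2\Pr(\Delta'>1/64)\le Cr_n^2\Big(1+\frac{\log n}{nr_n^d}\Big)+\frac Cn.$$
This is at most $Cr_n^2$, because $nr_n^d=n^{(d-1)/(5d-1)}$ and $8/(5d-1)<1$. □

*Proof of Lemma 4.* Let $\lambda\ge\beta$ attain the minimum in (D), and put
$$t_j=\sup_x\{|f(x)-y_j|-\lambda d_j(x)\}\ge|f(x_j)-y_j|.$$
Then $V(f)=\lambda\rho+\frac1n\sum_jt_j$. Since $V(f)\le V(f^S)\le(\beta\vee L)\rho$, we have $\lambda\le\beta\vee L$. It remains to show that $t_k\le\gamma$ for every $k$.

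Suppose $t_k>\gamma$. Let $t'_k=\gamma$ and $t'_j=t_j$ for $j\ne k$. Of any two distinct indices $i,j$, at least one, say $j$, differs from $k$. Therefore
$$|y_i-y_j|\le|f(x_i)-y_i|+|f(x_i)-y_j|\le t_i'+t_j'+\lambda d_{ij}.$$
By the triangle inequality, the policy $g=\min_j(y_j+t_j'+\lambda d_j)$ then satisfies $|g-y_i|\le t_i'+\lambda d_i$ for every $i$. Now (D) gives $V(g)\le\lambda\rho+\frac1n\sum_jt_j'<V(f)$, a contradiction. □

*Proof of Lemma 5.* With $v=x-a\ne0$,
$$\nabla q(x)=\Big[\Big(1-\frac{\|v\|}4\Big)I-\frac{vv^\top}{4\|v\|}\Big]e,$$
and $\nabla q(a)=e$. The matrix has eigenvalues $1-\|v\|/4$ and $1-\|v\|/2$, and $\|v\|\le5/4$. Hence
$$\|\nabla q(x)\|\le1-\|v\|/4,\qquad\|\nabla q(x)-e\|\le\|v\|/2.\tag{EC.4}$$
The gradient is continuous, and the Hessian has norm at most $3/4$ away from $a$. Also $q\ge1$. So $q\in\mathcal Q$.

If two features lie in $B(a,r)$, then (ii) and (EC.4) bound the slope between them by $1-r/2$. Otherwise, let $R>r$ be the larger of their distances from $a$. Parametrize their segment by $t\in[0,1]$, starting from the farther point. The distance from $a$ is at least $(1-2t)_+R$, whose average is $R/4$. By (EC.4), the slope is at most $1-r/16$. Thus $L\le1-r/16$.

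Take $x_k\in B(a,r/100)$ and $x=x_k-(r/100)e\in B_{1/2}$. On the segment between them, (EC.4) gives $e^\top\nabla q\ge1-r/100$. Therefore
$$y_k-q(x)-\Big(1-\frac r{16}\Big)d_k(x)\ge\frac r{100}\Big(\frac r{16}-\frac r{100}\Big)\ge\frac{r^2}{2000}.\qquad\square$$

## Appendix D: Proofs for Section 4

*Proof of Proposition 1.* The upper bound follows from Theorem 2(II). The ball $B(x,n^{-1/d})$ is empty with probability at least $c$, so Lemma 2(i) gives the bound for $f^S$.

For $r=n^{-2/(3d-1)}$, both $\mu(T_x)$ and $\mu(T'_x)$ have order $1/n$. The hypothesis of Lemma 2(ii) then has probability at least
$$(1-\mu(T_x))^n\big[1-(1-\mu(T_x'))^n\big]\ge c.$$
On this event, every universal extension over-orders at $x$ by at least $r^2/3$. □

*Proof of Proposition 2.* The arguments of Section 3.1 apply with the term $\eta$ retained, since $f^S$ changes by at most $\eta$ when the orders do. The events used in Section 3.2 depend only on the features. On those events, Lemma 2 gives $\operatorname{err}\ge c\theta_n-\eta$, where $\theta_n$ is the relevant power of $\log n/n$. Every extension also has $\operatorname{err}\ge\eta$. Together these give $\operatorname{err}\ge(c\theta_n+\eta)/3$. □

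*Proof of Proposition 3.* Let $r=c_1n^{-2/(3d-1)}$ in case (I) and $r=c_1n^{-4/(5d-1)}$ in case (II), with $c_1$ small.

Suppose some ball $B(a,r/100)$ with $a\in B_{1/4}$ contains no feature. Then $\mathcal Q$ contains both the zero function and a smooth bump of height $cr^2$ supported in that ball. They produce the same data, so the rule has error at least $cr^2/2$ on one of them.

Otherwise, averaging over $a\in B_{1/4}$ gives a ball $B(a,6r)$ with $M\le Cnr^d$ features, including some $x_k\in B(a,r/100)$. Draw $e$ uniformly from the unit sphere.

In case (I), let $x=x_k-(9r/4)e$. Then $x_k\in T'_x$ and $T_x\subset B(a,6r)$. A feature $x_j$ can lie in $T_x$ only if $j\ne k$ and the angle between $e$ and $x_k-x_j$ is at most $32\sqrt r$. So $T_x$ contains a feature with probability at most $CMr^{(d-1)/2}<1$. For some $e$, Lemma 2(ii) therefore gives error at least $r^2/3$ for $q_e$.

In case (II), condition (ii) of Lemma 5 fails with probability at most $CM^2r^{(d-1)/2}<1$. For some $e$, inequality (4) therefore gives error at least $r^2/4000$ for $q_{a,e}$. □
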